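# Don't Stop 'Til You Get Enough: The Price of All-or-Nothing Emergency Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

An emergency stop (e-stop) ends a training episode when the agent leaves a set of states built from an expert's state-only demonstrations. We determine how far this method can be improved in layered tabular MDPs with rewards and values in $[0,1]$. For every expert state process, we find the minimax regret against the expert up to factors polylogarithmic in the number of episodes $K$. It is attained by replacing the stop with a graded fine. E-stops cannot attain it when the stop signal is the learner's only link to the demonstrations. If the minimax regret per episode is $\gamma$, they achieve about $\gamma^{2/3}$, and for some experts no support set and no learner does better. In one three-action example, e-stops have regret $\tilde\Omega(K^{2/3})$ and fines have regret $\tilde O(\sqrt K)$. With $m$ signals besides the stop, the worst-case exponent is exactly $2m/(2m+1)$; for $m\ge2$ this lower bound uses a number of actions that grows with $K$.

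## 1 Introduction

We study what is lost when demonstrations are compressed into a single decision per state: continue or stop. Ainsworth, Barnes and Srinivasa [1] proposed this compression. They choose a support set, terminate any episode that leaves it, and run an ordinary reinforcement learning algorithm on what remains. A smaller set is faster to learn in but interrupts the expert more often, and they bound regret by the sum of these two costs.

A simple case suggests that this trade-off is not forced. Suppose the expert follows one path with probability $1-q$, and otherwise wanders over $u$ rare states. Removing the rare states can cost $Kq$ over $K$ episodes. If we keep them, nothing prevents the learner from spending all its episodes there, which can cost $\sqrt{uAK}$ with $A$ actions. We would like to allow these states while discouraging them.

Our remedy is a fine that grows with the rarity of the states an episode visits. The expert seldom pays it. A learner that pays it often is earning more than its fined return shows, and the difference covers its exploration. In the case above, the cost of the rare states falls to about $\sqrt{quAK}$.

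All results concern the model of Section 3. The paper is organized around the following contributions.

- In Section 4 we prove that the trade-off of [1] cannot be improved by any e-stop, in the worst case over experts with a given escape profile. This holds up to logarithms, for $A\ge3$ and episodes of at least logarithmic length.
- In Section 5 we determine the minimax regret for every individual expert state process, up to logarithms, and attain it with fines.
- In Section 6 we learn the fines from finitely many demonstrations.
- In Section 7 we show that $2m/(2m+1)$ is the exact worst-case exponent for devices with $m$ signals. We also show that history-dependent e-stops remain suboptimal. Both lower bounds use large action sets.

## 2 Related Work

E-stops from observation were introduced in [1], with upper bounds only. Recent work treats e-stops as a training signal when the reward is unknown [9], or lets an imitator stop under a shift in dynamics [6]. Tiapkin et al. [10] accelerate learning with a soft penalty toward a cloned policy, which requires the expert's actions. In the state-only setting, the best general guarantee we know of combines the decomposition of [1] with a minimax algorithm [4, 11, 13]. It appears below as Theorem 4.1, and we improve on it polynomially.

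The idea closest to our fines is Lattimore's unbalanced MOSS [7]. It shifts each bandit arm's index downward to obtain unequal regret guarantees for different arms. We apply such shifts to trajectories and choose them from the expert's state process.

Our base learner is a variant of MVP [12]. We take doubling batches, and the union bound over the order in which they finish, from Zhang, Chen, Lee and Du [13]. The bounded-value normalization, and the separation of variance from visit counts, follow Lee and Oh [8]. Our addition is a decomposition over nested state sets, which charges each set only for the episodes that reach it. The lower bounds use the change of measure of Auer et al. [3], and one uses a tree as in [5].

## 3 Problem setup

The finite state space is layered, $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, and there are $A\ge2$ actions. Episodes start at a random state of $\mathcal S_1$. Action $a$ at $s\in\mathcal S_t$ draws $(r,s')\sim P_{s,a}$, where $r\in[0,1]$ and $s'\in\mathcal S_{t+1}\cup\{\bot\}$. The symbol $\bot$ ends the episode and has value zero. We assume $V^*\le1$. The model of [1] fits after adding time to the state and dividing rewards by $H$. Set sizes then count time–state pairs.

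The expert $\pi_e$ is a Markov policy, possibly suboptimal, with expected return $J(\pi_e)$. Its states form a Markov chain $Q$. An *instance of $Q$* is any MDP and expert that produce this chain. For $K\ge4$ episodes,
$$\mathrm{Regret}=K J(\pi_e)-\mathbb E[\text{reward collected}].$$
We write $L=\ln(3K)$. The letters $c$ and $C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $L$.

Let $\tau$ be the set of states in one expert roll-out. The *escape probability* and *escape profile* are
$$\mathrm{esc}(U)=\Pr[\tau\not\subseteq U],\qquad p(u)=\min_{|U|\le u}\mathrm{esc}(U)\quad(u\ge0).$$

**Definition 3.1.** An *$m$-signal device* is a map $\chi:\mathcal S\to\{1,\dots,m,\mathsf{stop}\}$, fixed before training. It may be random and may depend on $Q$, but not otherwise on the instance. Entering a stop state ends the episode and forfeits the reward of that transition. The learner sees states, signals and rewards, with the states of each layer renamed by a secret uniformly random permutation. An *e-stop* is a 1-signal device.

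Demonstrations can be simulated from $Q$, so this covers sets built from any number of them. The renaming expresses the interface of [1], in which the learner receives only the modified MDP. It changes nothing for a tabular algorithm that treats states as anonymous. Our lower bounds hold even if the learner knows $Q$ and $\chi$ under the original names.

## 4 The limits of e-stop interventions

### 4.1 Two trade-offs

Our results are governed by two quantities:
$$\Sigma(Q)=\min_{u\ge0}\Big\{Kp(u)+\sqrt{uAK}\Big\},\qquad
\Gamma(Q)=\sup_{u>0}\ \min\Big\{Kp(u),\ \sqrt{uAK\,p(u)}\Big\}.$$
The first is the trade-off of [1], with their sum of hitting probabilities replaced by the escape probability, which is no larger. The second will turn out to be the minimax regret.

Put $\gamma=\Gamma/K$. Since $p(u)=1$ for $u<1$, we have $K^{-1/2}\le\gamma\le1$. The definition of $\Gamma$ also gives
$$p\Big(\frac{\gamma^2K}{Aq}\Big)\le q\qquad\text{for all }q\in[\gamma,1].\tag{1}$$

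**Theorem 4.1.** *For every $Q$, some e-stop and learner have regret at most $CL\,\Sigma(Q)$ on every instance of $Q$. Moreover, $\Gamma\le\Sigma\le2K\gamma^{2/3}$.*

### 4.2 No e-stop does better

**Theorem 4.2.** *Let $A\ge3$, $d\ge1$ and $0<q\le1/6$. There is a chain $Q_{d,q}$ on at most $2^{d+2}$ states that follows a single path of $d+1$ states with probability at least $1-q$ and has the following property. For every e-stop and learner, some instance with an optimal expert has*
$$\mathrm{Regret}\ge\tfrac1{60}\min\Big\{Kq/d,\ \sqrt{2^dAK}\Big\}.$$

Take $A=3$, $K=8^d$ and $q=2^{-d}$, with $d\ge3$. Every e-stop then has regret at least $cK^{2/3}/L$, although $\Gamma\le C\sqrt{KL}$. So the exponent $2/3$ in Theorem 4.1 is exact. The same construction adapts to a prescribed profile.

**Corollary 4.2.1.** *Let $A\ge3$, and suppose every roll-out of $Q$ has at least $\log_2K+2$ states. There is a chain $Q'$, with profile everywhere at most that of $Q$, such that every e-stop and learner have regret at least $c\,\Sigma(Q)/L$ on some instance of $Q'$.*

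Thus neither a better support set nor a better learner improves the guarantee that an e-stop can give from the profile.

## 5 Graded interventions

### 5.1 Fines

We use a base learner $\mathfrak A_0$, defined in Appendix A, that needs no information about the expert. Its regret adapts to where it spends its episodes.

**Lemma 5.1.** *Give each state of an MDP a level in $\{1,\dots,m\}$ that never decreases along a transition. Let $u_j$ count the states of level at most $j$, and let $\ell_k$ be the highest level that $\mathfrak A_0$ visits in episode $k$. For any $0<\eta_1\le\dots\le\eta_m\le1$, its regret against the optimal policy is at most*
$$\frac12\sum_{k=1}^K\mathbb E\,\eta_{\ell_k}+Cm^2AL^2\sum_{j=1}^m\frac{u_j}{\eta_j}.$$
*An episode that visits no state contributes zero to the first sum.*

The fines are designed to cancel the first term.

> **Algorithm 1: Fines$(Q,m)$**
>
> 1. Set $\epsilon=\gamma^{2m/(2m+1)}$ and $q_j=\epsilon^{j/m}$ for $0\le j\le m$.
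> 2. For $1\le j\le m$, take a smallest $W_j$ with $\mathrm{esc}(W_j)\le q_j$. Set $U_j=W_1\cup\dots\cup W_j$ and $\eta_j=\epsilon/q_{j-1}$.
> 3. Give state $s$ the signal $\min\{j:s\in U_j\}$, or $\mathsf{stop}$ if $s\notin U_m$.
> 4. Form $\widehat M$ on pairs $(s,j)$, where $j$ is the largest signal so far in the episode. Halve all rewards. When an episode ends without a stop, pay an additional $(1-\eta_j)/2$.
> 5. Run $\mathfrak A_0$ on $\widehat M$.

The final payment returns a deposit, less the fine $\eta_j$. As in [1], the method modifies the MDP once and then calls a learner. Regret is always measured in the original rewards.

**Theorem 5.2.** *For every $Q$ and $m\ge1$, Algorithm 1 has regret at most*
$$Cm^5L^2\,K\gamma^{2m/(2m+1)}$$
*on every instance of $Q$. With $m=\lceil L\rceil$, its regret is at most $CL^7\,\Gamma(Q)$.*

### 5.2 Fines are optimal for every expert

**Theorem 5.3.** *Fix any chain $Q$. Every learner, even one that knows $Q$ and sees the true state names, has regret at least $\Gamma(Q)/60$ on some instance of $Q$ with an optimal expert.*

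So $\Gamma(Q)$ is the minimax regret for each $Q$, up to powers of $L$. Apart from those factors, the escape profile is the only feature of the expert's state process that matters.

For example, fix $A\ge3$ and $\kappa>0$, and consider profiles of order $\min\{1,(H/u)^\kappa\}$ with $H=\lceil\log_2K\rceil+2$. Up to logarithms, the worst-case regret of e-stops is $K^{(1+\kappa)/(1+2\kappa)}$. That of fines is $K^{\max\{1/2,\,1/(1+\kappa)\}}$. The gap is polynomial for every $\kappa$.

*Remark.* Theorem 5.3 uses the normalization $V^*\le1$. If only the individual rewards are bounded by one, our lower bounds still hold and our upper bounds gain a factor $H$.

## 6 Learning from observation

Suppose we have $n$ independent state-only roll-outs in place of $Q$. Let $\widehat{\mathrm{esc}}$ be their empirical escape probability, let $\Lambda=\ln(2|\mathcal S|K)$, and define
$$\overline{\mathrm{esc}}(U)=\min\big\{1,\ 2\,\widehat{\mathrm{esc}}(U)+2|U|\Lambda/n\big\}.$$

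**Theorem 6.1.** *Run Algorithm 1 with $m=\lceil L\rceil$, using $\overline{\mathrm{esc}}$ in place of $\mathrm{esc}$ both in step 2 and in the definition of $\gamma$. Its regret is at most*
$$CL^7(\Gamma+K\epsilon_n),\qquad \epsilon_n=\min_{v\ge0}\{p(v)+v\Lambda/n\}.$$
*In particular, $n\ge K\Lambda/A$ roll-outs give regret at most $CL^7\Gamma$.*

Choosing the sets $W_j$ is a combinatorial problem, and we make no claim about its running time.

## 7 Types of devices and their tradeoffs

Algorithm 1 uses nested sets and one particular schedule of fines. No other use of $m$ signals has a better worst-case exponent.

**Theorem 7.1.** *Let $m\ge1$, $A\ge16(m+1)^4$ and $K=A^{2m+2}$. There is a chain with $H=2$ and $\sqrt{AK}\le\Gamma\le\sqrt{8AK}$ such that, for every $m$-signal device and learner, some instance has*
$$\mathrm{Regret}\ge c\,m^{-5}K\gamma^{2m/(2m+1)}.$$

A red button therefore gives exponent $2/3$. Adding one warning light gives $4/5$, and adding two gives $6/7$. No fixed number of signals is optimal, while logarithmically many are.

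One could instead enrich the trigger. The time-dependent and visitation-count sets of [1] are ordinary sets in a layered MDP, so Theorem 4.2 already covers them. The next result covers triggers that read the episode's whole sequence of states.

**Proposition 7.2.** *Let $A\ge5$ and $K=A^4$. There is a chain with $H=2$ and $\Gamma\le\sqrt2A^{5/2}$ on which every e-stop and learner have regret at least $A^3/100$ on some instance. This remains true if the stop rule, fixed before training, depends on all states visited so far in the episode.*

## 8 Conclusions

The trade-off of [1] is the right one for e-stops, but e-stops can be polynomially worse than the best use of the same observations. Graded fines close the gap, up to logarithms, for every expert state process.

Our lower bounds for devices do not cover supervisors who know the dynamics or who change their rule between episodes. We also leave open the exponent for $m\ge2$ signals when the number of actions is constant.

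# Appendix

## A Proof of Lemma 5.1

**The learner.** Split the successive outcomes of each state–action pair $z=(x,a)$ into *blocks* of sizes $1,2,4,\dots$. At the start of an episode, let $\hat P_z$ be the empirical law of the latest finished block of $z$, and let $n_z$ be its size. For a function $X$ of the outcome $(r,x')$ with values in $[0,2]$, define
$$\mathcal B_zX=\hat P_zX+\inf_{0<\lambda\le1/4}\Big\{\lambda\,\widehat{\mathrm{Var}}_zX+\frac{2L}{\lambda n_z}\Big\},$$
where $\widehat{\mathrm{Var}}_z$ is the variance under $\hat P_z$. In episode $k$, the learner $\mathfrak A_0$ computes, backward through the layers,
$$V^k(x)=\max_a\min\{1,\mathcal B_{(x,a)}(r+V^k)\},$$
and plays a maximizing action. A pair with no finished block has value 1.

The operator $\mathcal B_z$ is monotone. Indeed, for fixed $\lambda$, the derivative with respect to one sample value $X_i$ is $(1+2\lambda(X_i-\hat P_zX))/n_z\ge0$.

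We may assume $u_mA\le K$, since otherwise the claimed bound exceeds $K$. Draw independently in advance all blocks of sizes $2^b$, $0\le b\le\log_2K$. Pairs of level at most $j$ have $M_j\le2u_jAL$ blocks in total. A pair is played at most once per episode, so a block of size $2^b$ is the latest finished one during at most $2^{b+1}$ plays of its pair.

Write $\langle f\rangle$ for the expected sum of $f$ over all steps of all episodes. Terms involving $\hat P_z$ count as zero when $z$ has no finished block. Let $N_j$ be the expected number of episodes that reach level at least $j$, with $N_{m+1}=0$. Since $V^*\le1$, the expected reward collected from states of level at least $j$ is at most $N_j$.

**Step 1: optimism.** By [2, Theorem 1], the mean of $n$ i.i.d. variables in $[0,2]$ with empirical variance $\hat v$ is within $\sqrt{2\hat vL/n}+6L/n$ of its expectation, with probability at least $1-3\exp(-L)=1-1/K$. This radius is at most $\lambda\hat v+2L/(\lambda n)$ for every $\lambda\in(0,1/4]$.

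Apply this to $r+V^*$ in every block. Monotonicity and backward induction give $V^k\ge V^*$ for all $k$, except with probability at most $M_m/K$. Telescoping along episodes, the regret is at most
$$M_m+\big\langle V^k(x)-P_z(r+V^k)\big\rangle.\tag{2}$$

**Step 2: decomposition by level.** Let $V^{k,j}$ be computed like $V^k$, but with value zero imposed at all states of level above $j$. By monotonicity,
$$0=V^{k,0}\le V^{k,1}\le\dots\le V^{k,m}=V^k\le1.$$
For $z=(x,a)$, with $\ell(x)$ the level of $x$, put
$$D^j(r,x')=V^{k,j}(x')-V^{k,j-1}(x')+r\,\mathbb 1\{\ell(x)=j\}.$$
Then $D^j\in[0,2]$ and $\sum_jD^j=r+V^k$. Also, $D^j$ vanishes on the support of $P_z$ if $\ell(x)>j$.

At each step define
$$\beta=(\mathcal B_z-\hat P_z)(r+V^k),\qquad\delta=\beta+\sum_j|(\hat P_z-P_z)D^j|,$$
except that $\delta=1$ if $z$ has no finished block. Let $\Delta=\langle\delta\rangle$. We have $V^k(x)\le P_z(r+V^k)+\delta$, so (2) is at most $M_m+\Delta$.

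**Step 3: variances.** Let $G^j=V^k-V^{k,j}\in[0,1]$. At each step,
$$G^j(x)\le P_zG^j+\delta+\mathbb 1\{\ell(x)>j\}P_zr.\tag{3}$$
This is trivial if $z$ has no finished block. If $\ell(x)>j$, then $G^j=V^k$ at $x$ and its successors, and (3) follows from Step 2. If $\ell(x)\le j$, then $V^{k,j}(x)\ge\min\{1,\hat P_z(r+V^{k,j})\}$. Hence $G^j(x)\le\hat P_zG^j+\beta$, and (3) follows because $G^j=\sum_{i>j}D^i$ on the outcomes of $z$.

Now write
$$\mathrm{Var}_zG^j=\big[P_z(G^j)^2-G^j(x)^2\big]+\big[G^j(x)^2-(P_zG^j)^2\big].$$
The first bracket telescopes over an episode to a nonpositive expectation. The second is at most $2(G^j(x)-P_zG^j)_+$. By (3), $\langle\mathrm{Var}_zG^j\rangle\le2\Delta+2N_{j+1}$.

Finally, $D^j=G^{j-1}-G^j+r\mathbb 1\{\ell(x)=j\}$ and $\mathrm{Var}_zr\le P_zr$. Therefore
$$\langle\mathrm{Var}_zD^j\rangle\le15(\Delta+N_j).\tag{4}$$

**Step 4: concentration.** Fix $j$, and let $F$ be either $D^j$ or $(D^j-P_zD^j)^2$, so that $F\in[0,4]$. We claim that for $0<\lambda\le1/4$,
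$$\langle|(\hat P_z-P_z)F|\rangle\le\lambda\langle\mathrm{Var}_zF\rangle+CM_jL/\lambda.\tag{5}$$

Only pairs of level at most $j$ contribute, so consider only their $M_j$ blocks. For any set $I$ of these blocks, let $F_z[I]$ be the function obtained by running the recursions with each pair's largest block in $I$. For fixed $I$, it depends only on samples from layers after that of $z$. The function actually used in episode $k$ is $F_z[I_k]$, where $I_k$ is the set of finished blocks, and $I_1\subseteq I_2\subseteq\cdots$.

A *selection* $\omega$ assigns to each block a sign $\sigma\in\{-1,0,1\}$ and a set $I$, such that the assigned sets form a chain. All sets in a chain are prefixes of one ordering of the blocks. So there are at most $M_j!\,(3(M_j+1))^{M_j}\le\exp(CM_jL)$ selections. Define
$$Z_\omega=\sum_{\text{blocks }(z,b)}2^b\Big[\sigma(\hat P_{z,b}-P_z)F_z[I]-\lambda\sigma^2\,\mathrm{Var}_zF_z[I]\Big],$$
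where $\hat P_{z,b}$ is the empirical law of the block.

A centered variable $Y\le1$ satisfies $\mathbb E\exp(Y)\le\exp(\mathbb EY^2)$. Integrating out the samples of layer 1, then layer 2, and so on, gives $\mathbb E\exp(\lambda Z_\omega)\le1$ for each fixed $\omega$. Hence $\mathbb E\max_\omega Z_\omega\le CM_jL/\lambda$.

For each block, look at the plays of its pair during which it is the latest finished block. Choose the play that maximizes $|(\hat P_z-P_z)F|-\lambda\mathrm{Var}_zF$, and assign that play's set $I_k$ and sign. If there is no such play, or the maximum is negative, assign $\sigma=0$ and $I=\emptyset$. This is a selection $\omega$. Each block serves at most $2^{b+1}$ plays, so the sum of the maximized expression over all plays is at most $2Z_\omega$. This proves (5).

**Step 5: closing the bound.** We have $\widehat{\mathrm{Var}}_zD^j\le\hat P_z(D^j-P_zD^j)^2$. The variance of $(D^j-P_zD^j)^2$ is at most $4\mathrm{Var}_zD^j$. So (5) with $\lambda=1/4$ gives
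$$\langle\widehat{\mathrm{Var}}_zD^j\rangle\le2\langle\mathrm{Var}_zD^j\rangle+CM_jL.\tag{6}$$

Set $\lambda_j=\eta_j/(200m^2)$. At a pair of level $i$, use $\lambda_i$ in the infimum defining $\beta$. Only the $D^j$ with $j\ge i$ are nonzero there, so
$$\beta\le m\sum_j\lambda_j\widehat{\mathrm{Var}}_zD^j+\frac{2L}{\lambda_in_z}.$$
The sum of $1/n_z$ over plays at level $i$ is at most $2M_i$. At most $u_mA$ plays have no finished block. Combining these facts with (4), (5) and (6),
$$\Delta\le\sum_j45m\lambda_j(\Delta+N_j)+C\sum_j\frac{M_jL}{\lambda_j}.$$
Since $45m\lambda_j\le\eta_j/(4m)$ and $\Delta$ is finite, rearranging gives
$$\Delta\le\frac1{3m}\sum_j\eta_jN_j+Cm^2AL^2\sum_j\frac{u_j}{\eta_j}.$$
The lemma follows because $\eta_jN_j\le\sum_k\mathbb E\,\eta_{\ell_k}$ for each $j$. ∎

## B Proofs of Theorems 4.1 and 5.2

A stop costs the expert at most the current reward plus the remaining value. So stopping outside $U$ lowers its expected return by at most $2\,\mathrm{esc}(U)$.

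**Theorem 4.1.** Take $u$ attaining $\Sigma$, and stop outside a set attaining $p(u)$. Lemma 5.1 with $m=1$ and $\eta_1=L\sqrt{uA/K}$ bounds the learning regret by $CL\sqrt{uAK}$. This bound is trivial if $\eta_1>1$ or $u=0$. Adding $2Kp(u)$ proves the first claim.

In the supremum defining $\Gamma$, a term with $v\ge u$ is at most $Kp(u)$, and a term with $v<u$ is at most $\sqrt{uAK}$. Thus $\Gamma\le\Sigma$. Applying (1) with $q=\gamma^{2/3}$ gives $\Sigma\le2K\gamma^{2/3}$. ∎

**Theorem 5.2.** The MDP $\widehat M$ has rewards and values in $[0,1]$. Give $(s,j)$ level $j$. Since $s\in U_j$, we have $u_j\le m|U_j|$.

Let $\phi$ be an episode's fine: $\eta_j$ if its largest signal is $j$ and it is not stopped, and $1$ if it is stopped. Twice the return in $\widehat M$ equals the original reward collected plus $1-\phi$. With $U_0=\emptyset$, the expert satisfies
$$\mathbb E\phi\le\sum_j\eta_j\,\mathrm{esc}(U_{j-1})+\mathrm{esc}(U_m)\le(m+1)\epsilon.$$

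Let $\widehat R$ be the learner's regret against the optimal policy of $\widehat M$, and let $\phi_k$ be its fine in episode $k$. The optimal policy of $\widehat M$ does at least as well there as the expert, so
$$\mathrm{Regret}\le2\widehat R-\sum_k\mathbb E\phi_k+(m+3)K\epsilon.$$
Since $\eta_{\ell_k}\le\phi_k$, the fines cancel the first term of Lemma 5.1. This leaves
$$\mathrm{Regret}\le(m+3)K\epsilon+Cm^3L^2\sum_j\frac{A|U_j|}{\eta_j}.$$

We have $q_j\ge\epsilon\ge\gamma$, so (1) gives $|U_j|\le m\gamma^2K/(Aq_j)$. Also $q_j\eta_j=\epsilon^{1+1/m}$ and $\gamma^2=\epsilon^{2+1/m}$. Each summand is therefore at most $mK\epsilon$, which proves the first bound. For $m=\lceil L\rceil$, we have $\epsilon/\gamma\le K^{1/(4m)}\le2$, which proves the second. ∎

## C A change-of-measure lemma

The following is the standard argument of [3].

**Lemma C.1.** *Let $w\in[0,1]$ and $0<\alpha\le1/4$. Suppose environments $0,1,\dots,n$ agree except in the rewards of $n$ state–action pairs. These rewards are independent of the next state and are $\mathrm{Ber}(w/2)$, except that pair $i$ pays $\mathrm{Ber}(w(1/2+\alpha))$ in environment $i$.*

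*Let $Y_1,\dots,Y_n\ge0$ be functions of a learner's history up to a bounded stopping time, with $\sum_iY_i\le1$. If, in environment $0$, this history contains at most $N$ rewards from these pairs in expectation, then*
$$\frac1n\sum_i\mathbb E_iY_i\le\frac1n+\alpha\sqrt{\frac{2wN}{n}}.$$

*Proof.* By convexity, the KL divergence per reward is at most $-\frac w2\ln(1-4\alpha^2)\le4w\alpha^2$. Let $N_i$ be the expected number of rewards from pair $i$ in environment 0. The chain rule and Pinsker's inequality give $\mathbb E_iY_i\le\mathbb E_0Y_i+\alpha\sqrt{2wN_i}$. Average over $i$ and apply Jensen's inequality. ∎

In the lower bounds below, we draw an instance at random, independently of the device. Some fixed instance then has at least the average regret.

## D Proofs of Theorem 4.2 and Corollary 4.2.1

**The chain.** Number the layers $0,\dots,d$. Layer $t$ contains a set $T_t$ of $2^t$ states, one of which is $s_t^*$. For $t<d$ it also contains a hub $c_t$.

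- The chain starts at $s_0^*$ with probability $1-q$, and at $c_0$ otherwise.
- From $c_t$ it moves to a uniform state of $T_{t+1}$ with probability $1/(d-t)$, and to $c_{t+1}$ otherwise.
- From $s_t^*$ with $t<d$ it moves to $s_{t+1}^*$.
- From every other state it terminates.

Thus the hubs deliver mass $q/(d2^t)$ to each state of $T_t$, for $1\le t\le d$.

**The instance.** Choose a uniform leaf position $y\in\{1,2\}^d$. For each $t$, independently, place $T_t$ on the positions $\{1,2\}^t$ of a binary tree, uniformly subject to $s_t^*$ occupying the prefix of $y$. Choose a uniform action $a^*$. Let $n=2^dA\ge6$ and $\alpha=\frac1{10}\min\{1,\sqrt{n/K}\}$.

At hubs, all actions follow the chain and pay nothing. At internal tree nodes, actions 1 and 2 move to the children and pay nothing. Every other action in the tree terminates and pays $\mathrm{Ber}(1/2)$, except that $(s_d^*,a^*)$ pays $\mathrm{Ber}(1/2+\alpha)$.

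The expert follows the path to this pair when it is on the path, and terminates otherwise. It is optimal and has the required chain. In particular, expected regret is nonnegative conditional on the point at which an episode would enter the tree.

**The bound.** Condition on the set $X$ of stop states, and let $f_t=|X\cap T_t|/2^t$.

If $\sum_{t\ge1}f_t\ge1/2$, the entry point lies in $X$ with probability at least $q/(2d)$. The regret is then at least $Kq/(4d)$.

If some $s_t^*\in X$, each episode starting at $s_0^*$ loses at least $\alpha$. The regret is then at least $5\alpha K/6$.

In the remaining case, let $X'$ be the set of tree positions occupied by stop states. Because names are secret, the law of the interaction depends on the random instance only through $(X',y,a^*)$.

Consider a reference law in which $y$, $a^*$ and the layers of $X'$ are independent and uniform, with the layers having their given sizes. The true law is this reference law conditioned on the path to $y$ avoiding $X'$. That event has probability $\prod_t(1-f_t)\ge1/2$.

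Under the reference law, fix $X'$ and apply Lemma C.1 to the $n$ leaf pairs. The expected fraction of episodes that play the special pair is at most $1/6+\sqrt2/10<1/3$. Under the true law it is therefore at most $2/3$. At least $K(5/6-2/3)$ episodes, in expectation, start at $s_0^*$ and miss this pair. The regret is at least $\alpha K/6$.

Each case gives the bound of Theorem 4.2. ∎

**The corollary.** Put $u=\Sigma^2/(4AK)$. Then $u\le K$, because $\Sigma\le K$. The definition of $\Sigma$ gives $Kp(u)\ge\Sigma/2$. Let $Q'=Q_{d,q}$ with
$$q=p(u)/6,\qquad d=\max\{1,\lfloor\log_2u\rfloor-2\}.$$
Then $2^d\ge u/8$ and $d+1\le\log_2K$. Moreover, $Q'$ has $2^{d+1}-1+d\le\max\{4,u\}$ states.

For $v<\log_2K+2$, we have $p(v)=1$. For larger $v$, the profile of $Q'$ is at most $q\le p(v)$ if $v\le u$, and is zero if $v>u$. So it is everywhere at most $p$. Theorem 4.2 now gives regret at least $c\Sigma/L$. ∎

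## E Proof of Theorem 5.3

Fix $u>0$ with $q=p(u)>0$, and put $\theta=q/u$. Let $h(s)=\Pr[s\in\tau]$, and discard states with $h(s)=0$.

**Placing the rewards.** Write $QW(s)$ for the expectation of $W$ at the chain's next state. Starting from $W(\bot)=0$, define backward
$$w(s)=\min\{\theta/h(s),\ 1-QW(s)\},\qquad W(s)=w(s)+QW(s).$$
Then $w,W\in[0,1]$ and $h(s)w(s)\le\theta$. Let $F=\sum_sh(s)w(s)$, which is the expectation of $W$ at the initial state. We claim that $F\ge q/2$.

Let $U=\{s:W(s)<1\}$. On $U$ we have $h(s)w(s)=\theta$. Let $g(s)$ be the probability, given $s\in\tau$, that the roll-out stays in $U$ up to and including $s$. Unrolling $W$ until the first exit from $U$ gives
$$F=\mathrm{esc}(U)+\theta\sum_sg(s).$$
Hence the set $U'=\{s:g(s)\ge1/2\}$ has size at most $2F/\theta$.

Suppose a roll-out leaves $U'$, and condition on its last state outside $U'$ being $s$. Given $s\in\tau$, this condition concerns only the future. By the Markov property, the roll-out has left $U$ with conditional probability at least $1-g(s)>1/2$. Thus $\mathrm{esc}(U')\le2\,\mathrm{esc}(U)\le2F$.

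If $F<q/2$, then $|U'|<u$ and $\mathrm{esc}(U')<q$. This contradicts $q=p(u)$ and proves the claim.

**The instance.** Let every action follow $Q$, and set $\alpha=\frac1{10}\min\{1,\sqrt{A/(K\theta)}\}$. At each state $s$, an independent uniform secret action pays $\mathrm{Ber}(w(s)(1/2+\alpha))$. The other actions pay $\mathrm{Ber}(w(s)/2)$. Then $V^*\le W\le1$. The expert plays the secret actions, so it is optimal and has chain $Q$.

Fix $s$ and $k$. Condition on the secrets at other states and on $s$ being visited in episode $k$. The states do not depend on the actions, and the expected number of earlier visits to $s$ is at most $Kh(s)$. By Lemma C.1, the learner plays the secret action on this visit with probability at most
$$\frac1A+\alpha\sqrt{\frac{2K\theta}{A}}<0.65.$$
Each miss costs $\alpha w(s)$. Summing over $s$ and $k$,
$$\mathrm{Regret}\ge0.35\,\alpha KF\ge0.0175\min\big\{Kq,\sqrt{uAKq}\big\}.$$
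Since $0.0175>1/60$, choosing $u$ close to attaining the supremum proves the theorem. ∎

## F Proof of Theorem 6.1

For fixed $U$, Chernoff bounds give
$$\mathrm{esc}(U)\le2\,\widehat{\mathrm{esc}}(U)+2x/n,\qquad\widehat{\mathrm{esc}}(U)\le2\,\mathrm{esc}(U)+2x/n,$$
except with probability $2\exp(-x)$. Take $x=|U|\Lambda$ and a union bound over nonempty sets. With probability at least $1-2/K$, every $U$ satisfies
$$\mathrm{esc}(U)\le\overline{\mathrm{esc}}(U)\le4\,\mathrm{esc}(U)+6|U|\Lambda/n.$$

Let $\bar p$ and $\bar\Gamma$ be defined from $\overline{\mathrm{esc}}$. On this event,
$$\bar p(u)\le6\min_{v\le u}\{p(v)+v\Lambda/n\}\le6(p(u)+\epsilon_n).$$
For the last inequality, take $v$ to be the smaller of $u$ and the minimizer defining $\epsilon_n$. It follows that $\bar\Gamma\le12\max\{\Gamma,K\epsilon_n\}$.

The proof of Theorem 5.2 uses only upper bounds on escape probabilities, together with (1), which also holds for $\bar p$ and $\bar\Gamma$. It therefore gives regret at most $CL^7\bar\Gamma$ on this event. The failure event contributes at most $2\le\Gamma$.

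Finally, let $n\ge K\Lambda/A$. Taking $v=\gamma K/A$ and using (1) gives $\epsilon_n\le2\gamma$. ∎

## G Proof of Theorem 7.1

**The chain.** Take disjoint classes $\mathcal V_0,\dots,\mathcal V_m$ with $|\mathcal V_i|=A^i$. Each element $v$ has two states, $x_v$ and $y_v$. For $v\in\mathcal V_i$, the chain follows $x_v\to y_v\to\bot$ with probability $A^{-2i}/Z$, where $Z=\sum_iA^{-i}\in[1,2]$.

The classes up to $i$ contain at most $4A^i$ states and have escape probability at most $2A^{-i-1}$, or zero if $i=m$. Hence $p(u)\le8/u$, and $\sqrt{AK}\le\Gamma\le\sqrt{8AK}$. In particular, $\gamma^{2m/(2m+1)}\le\sqrt8A^{-m}$. It suffices to prove regret at least $cm^{-5}KA^{-m}$.

**Two classes must look alike.** For each class, choose a most frequent value of $\chi(y_v)$. This value covers at least a $1/(m+1)$ fraction of the class. There are $m+1$ classes and only $m$ signals. So either some class chooses $\mathsf{stop}$, or some pair $i<j$ chooses the same signal. This lists at most $(m+1)^2$ events. One of them has probability at least $(m+1)^{-2}$ over the device's randomness.

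Suppose it is the stop event. Let all actions follow the chain, and pay $\mathrm{Ber}(1/2)$ only at the states $y_v$. The regret is at least $KA^{-m}/(4(m+1)^3)$.

**The instance for a pair $i<j$.** Give each $v\in\mathcal V_i$ a set of $A-1$ *decoys* from $\mathcal V_j$, chosen uniformly and disjointly. Together with $v$ they form a *group*, which we order uniformly at random. At the $x$-state of any group member, action $a$ leads to the $y$-state of the $a$-th member. Outside groups, all actions follow the chain.

Rewards are zero at $x$-states and $\mathrm{Ber}(1/2)$ at $y$-states. The exception is one independent uniform secret action at each $y_v$ with $v\in\mathcal V_i$, which pays $\mathrm{Ber}(1/2+\alpha)$, where
$$\alpha=\frac{A^{i-m}}{12\sqrt{m+1}}.$$
The expert always moves from $x_v$ to $y_v$, and plays the secret action if there is one.

The learner can beat the expert only in episodes that start at a decoy. These have probability at most $A^{i+1-2j}\le A^{-i-1}$, and the gain is at most $\alpha$.

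**The bound.** Fix a device for which classes $i$ and $j$ choose the same signal. Fix $v\in\mathcal V_i$ such that $y_v$ has this signal. Let $n_v$ count the group members whose $y$-state has it.

The number of such decoys lies in $[0,A-1]$ and has mean at least $(A-1)/(m+1)$. Hence $n_v\ge A/(2(m+1))$ with probability at least $1/(2(m+1))$.

On this event, condition on everything except the arrangement of these $n_v$ members among their positions and the secret action at $y_v$. Names are secret, so the remaining randomness affects the interaction only through the location of the secret pair. This location is uniform among $n_vA$ candidates.

Condition also on episode $k$ starting at $x_v$. In expectation, at most $2KA^{-2i}$ earlier episodes start in this group. By Lemma C.1, episode $k$ plays the secret pair with probability at most
$$\frac1{n_vA}+\alpha\sqrt{\frac{4KA^{-2i}}{n_vA}}\le\frac1A+\frac{\sqrt8}{12}\le\frac12.$$

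The states $x_v$ under consideration have total initial probability at least $A^{-i}/(2(m+1))$. Including the probability of the device event, and subtracting the possible gains at decoys,
$$\mathrm{Regret}\ge\alpha KA^{-i}\Big(\frac1{8(m+1)^4}-\frac1A\Big)\ge\frac{KA^{-m}}{192(m+1)^{9/2}}.\qquad∎$$

## H Proof of Proposition 7.2

The chain starts at a root with children $y_1,\dots,y_A$. It moves to $y_1$ with probability $1-1/A$, and to a uniformly random child otherwise. It then terminates. We have $p(u)\le1/A$ for $u\ge2$ and $p(A+1)=0$, so $\Gamma\le\sqrt{2AK}=\sqrt2A^{5/2}$.

Each state has only one possible history of states, so a history-dependent stop rule is simply a set of states. Let $B$ be the event that this set contains the root, or $y_1$, or at least half the children.

If $\Pr(B)\ge1/2$, let all actions follow the chain and pay 1 only at the children. The regret is at least $K/(4A)=A^3/4$.

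Otherwise, let the root's actions lead to the children through a uniformly random bijection, with no reward. At the children, all actions pay $\mathrm{Ber}(1/2)$, except that a uniform secret action at $y_1$ pays $\mathrm{Ber}(1/2+\alpha)$, with $\alpha=1/(20A)$. The expert randomizes at the root to produce the chain, and plays the secret action at $y_1$. Its value is at least $1/2+(1-1/A)\alpha$.

Outside $B$, condition on the stop set and on which root actions lead to a stop. The secret pair is then uniform among at least $A^2/2$ candidates. By Lemma C.1, the expected fraction of episodes that play it is at most $2/A^2+1/10\le1/5$. Therefore
$$\mathrm{Regret}\ge\alpha K\Big(\frac12\cdot\frac45-\frac1A\Big)\ge\frac{A^3}{100}.\qquad∎$$
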